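# Gradient methods with asymptotically optimal cycles of stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dai–Yang stepsize converges to the best constant stepsize for a convex quadratic without using spectral information. Huang, Dai, Liu and Zhang employ it in cycles of $h$ such steps and $s$ short steps. We ask whether a whole cycle can be asymptotically optimal, and show that it can. For every $h$ and any $s$ prescribed steps, we give rules that use only the current gradient and whose $h$ stepsizes converge, from almost every starting point, to those minimizing the norm of the iteration matrix of the cycle. The rules belong to a family containing the Dai–Yang method and the restarted conjugate gradient and minimal residual methods, and we determine exactly which members always have convergent stepsizes. For these members, the stepsizes and the even and odd normalized gradients converge $R$-linearly. A look-ahead member is at least as good as the optimal factor in every cycle. The stepsizes also converge in Hilbert spaces, where Young's Chebyshev stepsizes appear as limits.

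**AMS classification:** 90C20; 65F10; 41A50

## 1. Introduction

Our subject is the choice of stepsizes for the problem
$$\min\ f(x)=\tfrac12x^TAx-b^Tx,\tag{1}$$
where $A$ is symmetric with eigenvalues $0<m=\lambda_1\le\dots\le\lambda_n=M$ and $\kappa=M/m$. A gradient step of length $\alpha$ replaces the gradient $g$ by $(I-\alpha A)g$. The best constant stepsize, in the sense of minimizing $\|I-\alpha A\|$, is $2/(m+M)$.

The steepest descent method does not in general find this value. Its stepsizes approach a two-cycle that depends on the starting point [1], and a family of related methods behaves in the same way [10]. Dai and Yang [4] discovered that
$$\alpha_k^{AOPT}=\frac{\|g_k\|}{\|Ag_k\|}\tag{2}$$
does converge to $2/(m+M)$, provided that $g_1$ has nonzero components at $m$ and $M$. They also showed that
$$d_k=\frac{g_{k-1}}{\|g_{k-1}\|}-\frac{g_k}{\|g_k\|},\qquad \hat d_k=\frac{g_{k-1}}{\|g_{k-1}\|}+\frac{g_k}{\|g_k\|}\tag{3}$$
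align with eigenvectors for $M$ and $m$. Huang, Dai, Liu and Zhang [8] deduced that $\bar\alpha_k=d_k^Td_k/d_k^TAd_k\to1/M$. They built efficient methods that alternate $h$ steps (2) with $s$ short steps intended to approximate $1/M$.

Inside such a cycle, the optimality of (2) needs to be reconsidered. The short steps change what the other steps should do. Even without them, $h$ copies of the best single step are far from the best $h$ steps. To make this precise, freeze the short steps at values $\beta_1,\dots,\beta_s$, where $s\ge0$, and let $k$ count cycles from now on. Then
$$g_{k+1}=p_k(A)q(A)g_k,\qquad q(\lambda)=\prod_{i=1}^s(1-\beta_i\lambda),\qquad p_k(\lambda)=\prod_{i=1}^h(1-\alpha_{k,i}\lambda).$$
*Is there a rule that computes $p_k$ from the current gradient and for which $p_k$ converges to the minimizer of $\|p(A)q(A)\|$?*

Optimal cycles are known when the spectral set is given [6, 12], and one can aim at the interval $[m,M]$ by estimating its endpoints [13]. The obvious rule without memory is the conjugate gradient (CG) method restarted every $h$ steps [5], but it inherits the oscillation of steepest descent. Its polynomials converge along even and odd cycles separately, by a theorem of Zhuk (see [3, Section 1.3]). Colbrook, Stepaniants and Townsend [3] recently showed that its even normalized gradients can fail to converge when $4\le h\le n-4$, which disproves Forsythe's conjecture.

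In this paper we answer the question affirmatively. Let $\mathcal P_h$ denote the real polynomials of degree at most $h$. Fix weights $\omega_0,\dots,\omega_h\ge0$ with sum one, and write
$$p(\lambda)=\sum_{j=0}^hc_j(p)(-\lambda)^j,\qquad N(p)=\prod_{j:\,\omega_j>0}c_j(p)^{\omega_j}.$$
For $\nu\in\{1,2\}$, our rule is
$$p_k=\arg\min\left\{\frac{\|(p(A)q(A))^\nu g_k\|^{1/\nu}}{N(p)}\ :\ p(\lambda)=\prod_{i=1}^h(1-\alpha_i\lambda),\ \alpha_i>0\right\}.\tag{4}$$

For $\nu=h=1$ and $\omega=(\frac12,\frac12)$, it minimizes $\|v-\alpha Av\|^2/\alpha$ with $v=q(A)g_k$. This is exactly the Dai–Yang step, taken after the short steps. For $\nu=1$, the choices $\omega_0=1$ and $\omega_h=1$ give $h$ steps of the minimal residual method and of CG, by (5) below. We call the case $\nu=2$, $\omega_0=1$ the *look-ahead rule*: it chooses the cycle that would be best if run twice, and runs it once.

We prove that (4) is asymptotically optimal under

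**Condition (O).** Either $\nu=2$, or all $\omega_j$ are positive.

Every other member of the family has orbits on which $p_k$ oscillates forever. In particular, the Dai–Yang step remains optimal next to any prescribed steps, and an arbitrarily small change of the weights turns restarted CG into a method that finds the optimal cycle. Under (O), the analogue of Forsythe's conjecture holds for all $h$ and $n$, with an $R$-linear rate. To our knowledge, only the case (2), with $s=0$ and in finite dimension, was known.

The closest idea in approximation theory is Lawson's algorithm [2, 9, 11], which reaches a minimax approximation by repeatedly multiplying least squares weights by the absolute error. A gradient method has no access to individual spectral weights, and it necessarily multiplies them by the *square* of its polynomial. Condition (O) compensates for this overcorrection.

Section 2 studies the rule and proves its optimality. Section 3 establishes rates and describes the vectors (3). Section 4 treats Hilbert spaces, Section 5 gives examples, and Section 6 concludes.

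## 2. Method for quadratics

We first show that (4) is well defined and then identify its limit.

### 2.1. The algorithm

Let $u_k=g_k/\|g_k\|$, and let $w_k$ be its spectral measure. This is the probability measure on $[m,M]$ with $\int r\,dw_k=u_k^Tr(A)u_k$ for all polynomials $r$.

**Assumption 1.** The support of $q^2w_1$ contains at least $h+1$ points.

If this fails, a single cycle can solve (1) exactly.

Call $p\in\mathcal P_h$ *admissible* if all $c_j(p)>0$. Given $0<t_0<\dots<t_h$, a polynomial in $\mathcal P_h$ with sign $(-1)^i$ at each $t_i$ is admissible, because it has $h$ positive zeros and is positive at $0$. For the same reason $(-1)^iL_i$ is admissible, where $L_i$ are the Lagrange polynomials of these nodes. Put
$$\ell_p(r)=\sum_{j:\,\omega_j>0}\omega_j\frac{c_j(r)}{c_j(p)}.$$
Then $\ell_p(p)=1$. For admissible $p$ and $r$, the arithmetic–geometric mean inequality gives $\ell_p(r)\ge N(r)/N(p)$.

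The following lemma adapts the classical argument on zeros of orthogonal polynomials.

**Lemma 2.1.** *Let $\mu$ be a finite positive measure on $[m,M]$. Suppose that $p\in\mathcal P_h$, $\int p^2d\mu>0$, and $\int p\,(-\lambda)^jd\mu\ge0$ for $0\le j\le h$. Then $p$ takes nonzero values of alternating sign at $h+1$ points of $\operatorname{supp}\mu$.*

*Proof.* Otherwise $p$ has $l<h$ sign changes on the support. Choose zeros $z_1,\dots,z_l$ of $p$ separating the blocks of constant sign, and put $r=\prod_i(z_i-\lambda)$. Then $pr$ has one strict sign on $\operatorname{supp}\mu\cap\{p\ne0\}$. Hence $\int pr\,d\mu$ and $\int p\,(-\lambda r)\,d\mu$ are nonzero and have opposite signs. But $r$ and $-\lambda r$ lie in $\mathcal P_h$ and have nonnegative coefficients $c_j$, so both integrals are nonnegative. ∎

**Lemma 2.2.** *Under Assumption 1, the rule (4) determines a unique $p_k$ for every $k$. It alternates in sign at $h+1$ points of $\operatorname{supp}(q^2w_k)$, so its stepsizes are distinct and lie in $(1/M,1/m)$. An admissible $p$ is a multiple of $p_k$ if and only if*
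$$\int(qp)^{2\nu-1}qr\,dw_k=\ell_p(r)\int(qp)^{2\nu}dw_k\qquad\text{for all }r\in\mathcal P_h.\tag{5}$$

*Proof.* Suppose that $q^2w_k$ has at least $h+1$ support points. Then $|p|_k=(\int(qp)^{2\nu}dw_k)^{1/(2\nu)}$ is a norm on $\mathcal P_h$. On the cone where $c_j(p)>0$ whenever $\omega_j>0$, consider
$$F(p)=\frac1{2\nu}|p|_k^{2\nu}-\log N(p).\tag{6}$$
This function is strictly convex and tends to $+\infty$ at the boundary and at infinity. Its unique critical point $\tilde p$ is characterized by $\int(q\tilde p)^{2\nu-1}qr\,dw_k=\ell_{\tilde p}(r)$ for all $r$, which implies $|\tilde p|_k=1$. By homogeneity, the solutions of (5) in the cone are the positive multiples of $\tilde p$. They are also the minimizers of $|p|_k/N(p)$, because
$$\min_{t>0}F(tp)=\frac1{2\nu}+\log\frac{|p|_k}{N(p)}.$$

Lemma 2.1, applied to $\mu=(q\tilde p)^{2\nu-2}q^2w_k$, gives the alternation. Thus $\tilde p=\gamma\prod_i(1-\alpha_i\lambda)$ with distinct $\alpha_i\in(1/M,1/m)$. Here $\gamma>0$ since some $c_j(\tilde p)>0$, and so $p_k=\tilde p/\gamma$.

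Finally, $q^2w_{k+1}$ is proportional to $p_k^2q^4w_k$. Its support contains the $h+1$ alternation points, so the argument can be repeated. ∎

**Remark 1.** The convex problem (6) has $h+1$ variables and needs only the Gram matrix of $A^jg_k$, $0\le j\le\nu(h+s)$. The vectors $A^jg_{k+1}$ with $j\le(\nu-1)(h+s)$ are combinations of these. In exact arithmetic, both values of $\nu$ therefore cost one new product with $A$ per gradient step.

### 2.2. Spectral property of $p_k$

We use the normalization
$$\pi_k=\frac{\|g_k\|}{\|g_{k+1}\|}\,p_k,\qquad \phi_k=q\pi_k,$$
so that $u_{k+1}=\phi_k(A)u_k$ and $w_{k+1}=\phi_k^2w_k$. Define
$$\delta_k=\log\frac{N(\pi_k)}{N(\pi_{k+1})},\qquad V_k=\int(\phi_k^2-1)^2dw_k,\qquad K_k=\int\phi_k^{2\nu}dw_k.$$
Thus $K_k=1$ if $\nu=1$ and $K_k=1+V_k$ if $\nu=2$. Equation (5) reads
$$\int\phi_k^{2\nu-1}qr\,dw_k=K_k\,\ell_{\pi_k}(r),\qquad r\in\mathcal P_h.\tag{7}$$
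We write $\|\cdot\|_\infty$ for the maximum norm on $[m,M]$. Positive constants $c,C$ may depend on the problem, the rule and $g_1$, but not on $k$.

The inequality $\delta_k\ge0$ below generalizes the monotonicity arguments of [1, 4, 5]. The role of Condition (O) is to make $\delta_k$ control the difference between *consecutive* polynomials.

**Lemma 2.3.** *Under Assumption 1 and Condition (O), $\delta_k\ge0$, $\sum_k\delta_k<\infty$, and the numbers $c_j(\pi_k)$ stay in a compact subset of $(0,\infty)$. Moreover,*
$$\int y^2dw_k\ge c\|y\|_\infty^2\qquad\text{for all }y\in q\mathcal P_h,\tag{8}$$
$$\|\phi_{k+1}-\phi_k\|_\infty^2+V_k\le C\delta_k.\tag{9}$$

*Proof.* Put $\rho_j=c_j(\pi_{k+1})/c_j(\pi_k)$ and $D_k=1-\ell_{\pi_k}(\pi_{k+1})$. By definition,
$$\delta_k=D_k+\sum_j\omega_j(\rho_j-1-\log\rho_j).\tag{10}$$
Take $r=\pi_{k+1}$ in (7). If $\nu=1$, we get $\int\phi_k\phi_{k+1}dw_k=1-D_k$. Since $\int\phi_k^2\phi_{k+1}^2dw_k=1$, this gives
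$$D_k=\frac12\int(\phi_k\phi_{k+1}-1)^2dw_k.\tag{11}$$
If $\nu=2$, we get $\int\phi_k\phi_{k+1}dw_{k+1}=K_k(1-D_k)$. Since $\int\phi_k^2dw_{k+1}=K_k$ and $\int\phi_{k+1}^2dw_{k+1}=1$, this gives
$$D_k=\frac1{2K_k}\left(V_k+\int(\phi_{k+1}-\phi_k)^2dw_{k+1}\right).\tag{12}$$
Hence every term in (10) is nonnegative.

By Lemma 2.2, the numbers $c_j(p_k)$ stay in a compact subset of $(0,\infty)$. We have $\pi_k=\pi_k(0)p_k$, where
$$\frac1{\|qp_k\|_\infty}\le\pi_k(0)=\frac{N(\pi_k)}{N(p_k)}\le\frac{N(\pi_1)}{N(p_k)}.$$
So the same is true of $c_j(\pi_k)$. In particular $N(\pi_k)\ge c$, and $\sum\delta_k<\infty$.

If (8) fails, there are indices $k_i$, not necessarily distinct, and $r_i\in\mathcal P_h$ with $\|r_i\|_\infty=1$ and $\int(qr_i)^2dw_{k_i}\to0$. Pass to a subsequence with $r_i\to r$, $\pi_{k_i}\to\tilde\pi$ and $w_{k_i}\to w$ weakly. By (7) and $K_k\ge1$, Lemma 2.1 applies to $\tilde\pi$ and $\mu=(q\tilde\pi)^{2\nu-2}q^2w$. Thus $\mu$ has at least $h+1$ support points. This contradicts $\int r^2d\mu=0$ and $r\ne0$.

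For $\nu=2$, (9) follows from (8), (12) and the boundedness of $K_k$. For $\nu=1$, all $\omega_j$ are positive, so (10) gives $(\rho_j-1)^2\le C\delta_k$ for every $j$. This bounds $\|\phi_{k+1}-\phi_k\|_\infty^2$. Then (11) gives $\sqrt{V_k}\le\sqrt{2D_k}+\|\phi_{k+1}-\phi_k\|_\infty$. ∎

Let $Z$ be the countable set of zeros of $\phi_1,\phi_2,\dots$. Let $\Sigma$ be the support of the restriction of $w_1$ to the complement of $Z$. For a matrix, $\Sigma$ is simply the set of eigenvalues whose gradient components never vanish.

**Theorem 2.4.** *Under Assumption 1 and Condition (O), $p_k$ converges to the unique solution $p_*$ of*
$$\theta=\min\Big\{\max_{\lambda\in\Sigma}|q(\lambda)p(\lambda)|\ :\ p\in\mathcal P_h,\ p(0)=1\Big\}.\tag{13}$$
*The polynomial $p_*$ has $h$ simple zeros in $(m,M)$, the ordered stepsizes converge to their reciprocals, and $\|g_{k+1}\|/\|g_k\|\to\theta$.*

*Proof.* We first prove convergence. For restarted CG, the increments over two cycles are bounded by the increments of a monotone quantity [3, Lemma 2.1]. Here (9) only gives the bound $C\sqrt{\delta_k}$, so we construct a nearby sequence with increments $O(\delta_k)$.

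Let $\sigma_k=(3\phi_k-\phi_k^3)/2$, and let $\psi_k$ be the orthogonal projection of $\sigma_k$ onto $q\mathcal P_h$ in $L^2(w_k)$. We have $\sigma_k-\phi_k=\phi_k(1-\phi_k^2)/2$ and $\phi_k\in q\mathcal P_h$. Hence
$$\int(\sigma_k-\psi_k)^2dw_k+\int(\psi_k-\phi_k)^2dw_k=\int(\sigma_k-\phi_k)^2dw_k\le C\delta_k.\tag{14}$$
Taylor's formula gives
$$|\sigma_{k+1}-\sigma_k|\le\tfrac32|\phi_k^2-1|\,|\phi_{k+1}-\phi_k|+C|\phi_{k+1}-\phi_k|^2,$$
so $\int|\sigma_{k+1}-\sigma_k|\,dw_k\le C\delta_k$ by (9). For $y\in q\mathcal P_h$, the orthogonality relations defining $\psi_k$ and $\psi_{k+1}$ yield
$$\int(\psi_{k+1}-\psi_k)y\,dw_{k+1}=\int(\sigma_{k+1}-\sigma_k)\phi_k^2\,y\,dw_k+\int(\sigma_k-\psi_k)(\phi_k^2-1)\,y\,dw_k.$$
Both terms are at most $C\delta_k\|y\|_\infty$, the second by (9), (14) and the Cauchy–Schwarz inequality. Taking $y=\psi_{k+1}-\psi_k$ and using (8), we find $\|\psi_{k+1}-\psi_k\|_\infty\le C\delta_k$.

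Thus $\psi_k$ converges to some $\phi=q\pi$. By (8) and (14), $\pi_k\to\pi$. The limit $\pi$ is admissible, and
$$\|\phi_k-\phi\|_\infty\le C(\sqrt{\delta_k}+\epsilon_k),\qquad \epsilon_k:=\sum_{j\ge k}\delta_j=\log\frac{N(\pi_k)}{N(\pi)}.\tag{15}$$

Next we identify $\pi$. Every neighbourhood $U$ of a point $t\in\Sigma$ has $w_k(U)>0$ for all $k$. If $|\phi(t)|>1$, then $w_k(U)$ would grow geometrically for small $U$. Hence $|\phi|\le1$ on $\Sigma$. Define the finite set
$$E=\{t\in\Sigma:|\phi(t)|=1\}.$$

Let $w$ be a weak limit point of $(w_k)$ and let $t\in\operatorname{supp}w$. Since $V_k\to0$, we have $|\phi(t)|=1$. So there are $k_0$ and a neighbourhood $U$ of $t$ on which no $\phi_k$ with $k\ge k_0$ vanishes. Consequently $w_k(U\cap Z)=0$ for $k\ge k_0$. If $t\notin\Sigma$, we could shrink $U$ so that also $w_k(U\setminus Z)=0$, contradicting $t\in\operatorname{supp}w$. Therefore $w$ is supported on $E$, and (7) becomes in the limit
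$$\int\phi\,qr\,dw=\ell_\pi(r),\qquad r\in\mathcal P_h.\tag{16}$$

Lemma 2.1, applied to $q^2w$, gives points $t_0<\dots<t_h$ in $E$ at which $\pi$ alternates. As $\pi(0)>0$, we have $\pi(t_i)=(-1)^i/|q(t_i)|$. Since $L_i(0)$ has sign $(-1)^i$, every $p\in\mathcal P_h$ with $p(0)=1$ satisfies
$$1=\sum_iL_i(0)p(t_i)\le\max_\Sigma|qp|\sum_i\frac{|L_i(0)|}{|q(t_i)|}=\pi(0)\max_\Sigma|qp|.$$
Equality holds for $p=\pi/\pi(0)$ and only for it. Hence $p_*=\pi/\pi(0)$ and $\theta=1/\pi(0)$. The alternation locates the zeros of $p_*$, and $\|g_{k+1}\|/\|g_k\|=1/\pi_k(0)\to\theta$. ∎

A stepsize may equal the reciprocal of an eigenvalue and remove it from $\Sigma$. We now show that this is exceptional.

**Theorem 2.5.** *Suppose that (O) holds and that $A$ has at least $h+1$ distinct eigenvalues at which $q\ne0$. For almost every $x_1\in\mathbb R^n$, the set $\Sigma$ consists of all such eigenvalues. Hence $p_*$ minimizes $\|p(A)q(A)\|$ over $p\in\mathcal P_h$ with $p(0)=1$.*

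*Proof.* Let $G$ be the open set of gradients satisfying Assumption 1. By Lemma 2.2, a cycle maps $G$ into itself. At $\tilde p$, the second derivative of (6) in a direction $r\ne0$ is at least $\int r^2d\mu>0$, with $\mu$ as in that lemma. By the implicit function theorem, each $p_k$ is a real analytic function of $g_1\in G$.

Fix $k$, an eigenvalue $t$ with $q(t)\ne0$, and an open orthant with respect to an eigenbasis. The orthant lies in $G$. Its closure contains a vector of $G$ whose spectral measure has exactly $h+1$ support points, one of them $t$. For this starting gradient, the alternation in Lemma 2.2 forces $p_k(t)\ne0$. By continuity, $g_1\mapsto p_k(t)$ is not identically zero on the orthant, so its zeros there form a null set. A countable union completes the proof. ∎

Condition (O) cannot be weakened in Theorem 2.4.

**Theorem 2.6.** *Let $\nu=1$ and $\omega_l=0$ for some $l$. Given any eigenvalues $t_0<\dots<t_h$ at which $q\neq0$, there is a starting gradient supported on exactly these eigenvalues for which $p_k$ alternates between two distinct polynomials.*

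*Proof.* Define $S\in\mathcal P_h$ by $S(t_i)=(-1)^i\big(q(t_i)^{-2}+t_i^{2l}\big)^{1/2}$, and put $\pi^\pm=S\pm\lambda^l$. Both polynomials have sign $(-1)^i$ at $t_i$, so they are admissible. Also $q^2\pi^+\pi^-=1$ at the nodes. They differ only in the coefficient $c_l$, so they are not proportional and they define the same functional $\ell=\ell_{\pi^\pm}$.

Define positive weights by
$$w^\pm(t_i)=\pi^\mp(t_i)\,\ell(L_i).$$
Their sum is $\ell(\pi^\mp)=1$. By Lagrange interpolation, $\int q^2\pi^\pm r\,dw^\pm=\ell(r)$ for all $r\in\mathcal P_h$. Moreover $(q\pi^\pm)^2w^\pm=w^\mp$. By (5), the rule selects $\pi^\pm/\pi^\pm(0)$ at $w^\pm$, and the cycle interchanges the two measures. ∎

## 3. Convergence

In this section $A$ is a matrix, and Assumption 1 and Condition (O) hold. The starting point need not be generic, and $E$ may have more than $h+1$ points.

**Theorem 3.1.** *The convergence $p_k\to p_*$ is $R$-linear, and $\|g_k\|/\theta^k$ has a finite positive limit. There are vectors $u^+$ and $u^-$ such that*
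$$u_k-u^+-(-1)^ku^-\to0\quad R\text{-linearly}.$$
*The vector $u^\pm$ has nonzero components exactly at those $t\in\Sigma$ where $q(t)p_*(t)=\pm\theta$. In particular, $\hat d_k\to2u^+$ and $(-1)^{k-1}d_k\to2u^-$. If $E=\{t_0,\dots,t_h\}$, then*
$$\lim_{k\to\infty}w_k(t_i)=p_*(t_i)\sum_{j=0}^h\omega_j\frac{c_j(L_i)}{c_j(p_*)}.\tag{17}$$

*Proof.* Throughout, $k$ is large. Then $w_k$ is supported on $\Sigma$, and $|\phi_k^2-1|\ge c$ on $\Sigma\setminus E$. Hence
$$w_k(\Sigma\setminus E)\le CV_k\le C\delta_k,\tag{18}$$
and (8) remains true with the integral restricted to $E$. On $E$ we have $|\phi_k+\phi|\ge1$, so $|\phi_k-\phi|\le|\phi_k^2-1|$. It follows that
$$\|\phi_k-\phi\|_\infty\le C\sqrt{\delta_k}.\tag{19}$$

By (7), (9), (18) and (19), the linear functional
$$r\mapsto\ell_\pi(r)-\int_E\phi\,qr\,dw_k$$
on $\mathcal P_h$ has norm at most $C\sqrt{\delta_k}$. By the restricted form of (8), it equals $\int_Ey_k\,qr\,dw_k$ for some $y_k\in q\mathcal P_h$ with $\|y_k\|_\infty\le C\sqrt{\delta_k}$.

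The measure $\tilde w_k=(1+\phi y_k)\,w_k|_E$ is therefore positive and satisfies (16). Taking $r=\pi$ shows that it is a probability measure. Taking $r=\pi_k$ gives
$$e^{\epsilon_k}=\frac{N(\pi_k)}{N(\pi)}\le\ell_\pi(\pi_k)=\int\phi\,\phi_k\,d\tilde w_k\le\Big(\int\phi_k^2\,d\tilde w_k\Big)^{1/2}.$$
Since $\int(\phi_k^2-1)\,dw_k=0$, we conclude from (9) and (18) that
$$2\epsilon_k\le\int(\phi_k^2-1)\,d\tilde w_k=\int_E(\phi_k^2-1)\phi y_k\,dw_k-\int_{\Sigma\setminus E}(\phi_k^2-1)\,dw_k\le C\delta_k.$$
As $\delta_k=\epsilon_k-\epsilon_{k+1}$, the sequence $\epsilon_k$ decays geometrically. By (19), so does $\|\pi_k-\pi\|_\infty$.

Consequently the product $\prod_k\pi(0)/\pi_k(0)$ converges to a positive number, which proves the claim on $\|g_k\|$. For $t\in E$, the product $\prod_k\phi_k(t)/\phi(t)$ converges $R$-linearly to a nonzero number, and $\phi(t)=\pm1$. All other components of $u_k$ decay geometrically. This gives $u^\pm$. Finally, (17) follows by taking $r=L_i$ in (16) and multiplying by $\pi(t_i)$. ∎

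For the method (2), formula (17) returns the weights $\frac{m+3M}{4(m+M)}$ and $\frac{3m+M}{4(m+M)}$ found in [4].

Theorem 3.1 does not quantify the rate, and for $\nu=1$ we do not claim that it is fast. The look-ahead rule admits explicit bounds. Put $\tau=\max_{\Sigma\setminus E}|qp_*|/\theta<1$, with $\tau=0$ if $\Sigma=E$. The corresponding ratio governs Lawson's algorithm [2].

**Theorem 3.2.** *For the look-ahead rule, $\|g_{k+1}\|/\|g_k\|$ is nondecreasing, $\|g_{k+1}\|\le\theta\|g_k\|$ for every $k\ge1$, and*
$$\limsup_{k\to\infty}\|p_k-p_*\|_\infty^{1/k}\le\max\{1/3,\ \tau^2\}.$$

*Proof.* Here $\|g_{k+1}\|/\|g_k\|=1/N(\pi_k)$. This is nondecreasing by Lemma 2.3 and tends to $\theta$.

Put $z_k=q(p_k-p_*)/\theta$, so that $\phi+z_k=e^{-\epsilon_k}\phi_k$. Let $y=qr$ with $r\in\mathcal P_h$ and $r(0)=0$. The right side of (7) vanishes for such $r$. Using (7) at $k$ and at $k+1$, we obtain
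$$\int(\phi+z_k)\,y\,dw_{k+1}=0=\int(\phi+z_{k+1})^3\,y\,dw_{k+1}.$$
We also have the identity
$$(\phi+z_{k+1})^3-(\phi+z_k)=(3z_{k+1}-z_k)+(\phi^2-1)(\phi+3z_{k+1})+3\phi z_{k+1}^2+z_{k+1}^3.$$
Take $y=3z_{k+1}-z_k$ and put $\eta_k=\int|1-\phi^2|\,dw_k$. By (8),
$$\|3z_{k+1}-z_k\|_\infty\le C\big(\|z_{k+1}\|_\infty^2+\eta_{k+1}\big).$$
Since $z_k\to0$, this implies
$$\|z_{k+1}\|_\infty\le\big(\tfrac13+o(1)\big)\|z_k\|_\infty+C\eta_{k+1}.\tag{20}$$
For $t\in\Sigma\setminus E$ we have $w_{k+1}(t)/w_k(t)\to\phi(t)^2\le\tau^2$. Hence $\limsup\eta_k^{1/k}\le\tau^2$, and the result follows. ∎

**Remark 2.** The analysis also applies to the sequence $A^{-1/2}g_k$. Thus one may choose the cycle that minimizes $f$ after two repetitions. The limit is again given by (13), and $f(x_{k+1})-f_*\le\theta^2(f(x_k)-f_*)$ for all $k$.

## 4. Extension to Hilbert spaces

Let $A$ now be a self-adjoint operator on a real Hilbert space, with spectrum in $[m,M]$. The proofs of Lemmas 2.1–2.3, Theorem 2.4 and inequality (20) use only measures on $[m,M]$, so these results hold unchanged. For a continuous spectrum there is no gap $\tau<1$, but an algebraic rate remains.

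**Theorem 4.1.** *Suppose that (O) holds, that the support $J$ of $w_1$ is a finite union of nondegenerate closed intervals, and that $w_1$ dominates a positive multiple of Lebesgue measure on $J$. Then $\Sigma=J$ and*
$$\frac1k\sum_{j=k}^{2k-1}\|p_j-p_*\|_\infty=O\Big(\frac{\log k}k\Big).$$
*For the look-ahead rule, $\|p_k-p_*\|_\infty=O(\log k/k)$.*

*Proof.* Since $Z$ is countable, $\Sigma=J$. Let $w$ be as in (16). For large $j$ we have $\phi\phi_j\ge1/2$ on $E$. Using $\log x\ge(x-1)-(x-1)^2$ for $x\ge1/2$, together with (15) and (16), we get
$$\int\log|\phi_j|\,dw\ge\ell_\pi(\pi_j)-1-\|\phi_j-\phi\|_\infty^2\ge\epsilon_j-C(\delta_j+\epsilon_j^2).$$
Choose $k_0$ such that, for $j\ge k_0$, the right side is at least $\epsilon_j/2-C\delta_j$ and $|\phi_j|\ge1/2$ on a fixed neighbourhood of $E$. Put $\Lambda_k=\sum_{j=k_0}^{k-1}\log\phi_j^2$. Since $\epsilon_j$ is nonincreasing, for each $k>k_0$ there is $t\in E$ with
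$$\Lambda_k(t)\ge(k-k_0)\epsilon_k-C.$$

For large $k$, the function $\Lambda_k$ is $Ck$-Lipschitz on $I=[t-1/k,t+1/k]$. Hence
$$1\ge w_k(I)\ge e^{\Lambda_k(t)-C}\,w_{k_0}(I).$$
The measure $w_{k_0}$ is $w_1$ times the square of a fixed nonzero polynomial, so $w_{k_0}(I)\ge k^{-C}$. Therefore $\epsilon_k=O(\log k/k)$. By (15) and the Cauchy–Schwarz inequality, the average in the theorem is at most $C(\sqrt{\epsilon_k/k}+\epsilon_k)$.

For the look-ahead rule, the minimality of $p_k$ gives
$$\int\phi^4dw_k\ge e^{-4\epsilon_k}\int\phi_k^4\,dw_k\ge e^{-4\epsilon_k}.$$
As $|\phi|\le1$ on $J$, we have $\eta_k\le1-\int\phi^4dw_k\le4\epsilon_k$. Now apply (20). ∎

## 5. Examples

The following limits are exact consequences of the theorems. Condition (O) is assumed.

**Chebyshev stepsizes.** Let $s=0$ and $J=[m,M]$ in Theorem 4.1. The solution of (13) is the scaled Chebyshev polynomial, so
$$\frac1{\alpha_{k,i}}\to\frac{M+m}2+\frac{M-m}2\cos\frac{(2i-1)\pi}{2h},\qquad i=1,\dots,h.$$
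These are Young's stepsizes [12], although the rule never estimates $m$ or $M$. For fixed $h$, the factor per cycle is $1-2h^2/\kappa+O(\kappa^{-2})$. For $h$ successive steps (2) it is $1-2h/\kappa+O(\kappa^{-2})$.

**A gap in the spectrum.** Let $s=0$ and $h=2$ in Theorem 2.5. Put $a=(M+m)/2$ and $R=(M-m)/2$. Suppose that a unique eigenvalue $\lambda_*$ is nearest to $a$, at distance $\varrho$. Alternation at $m,\lambda_*,M$ shows that
$$\frac1{\alpha_{k,i}}\to a\pm\sqrt{\frac{R^2+\varrho^2}2},\qquad \theta=\frac{R^2-\varrho^2}{2a^2-R^2-\varrho^2}.$$
The rule thus detects the gap and improves on Young's cycle whenever $\varrho>0$. By Theorem 3.1, the stepsize $\bar\alpha_k$ of [8], formed from consecutive cycles, converges to $1/\lambda_*$. It now recovers an interior eigenvalue.

**The Dai–Yang step after short steps.** Let $h=1$, $q=(1-\lambda/M)^s$ with $s\ge1$, and $J=[m,M]$. The ordinary Dai–Yang step converges to $\gamma/M$. Equating the positive and negative extrema of $qp_*$ shows that $\gamma\in(1,\kappa)$ solves
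$$\Big(1-\frac\gamma\kappa\Big)\Big(1-\frac1\kappa\Big)^s=\frac{s^s(\gamma-1)^{s+1}}{(s+1)^{s+1}\gamma^s}.$$
As $\kappa\to\infty$, a single short step moves the limit from $2/M$ to $(3+2\sqrt2)/M$, which is the best stepsize for the new cycle.

## 6. Conclusions

The optimal stepsize property of Dai and Yang extends to cycles of every length, to cycles containing prescribed steps, and to Hilbert spaces. Within the family (4), Condition (O) exactly separates the rules whose stepsizes always converge from those that can oscillate.

For $s=0$, the factor $\theta$ is the worst-case factor of $h$ CG steps [7], so the rules are not faster solvers than restarted CG. They additionally deliver the optimal cycle itself, which can be reused for any right-hand side without inner products. Our analysis assumes exact arithmetic and fixed short steps, and we report no numerical experiments. The methods of [8], whose short steps are recomputed at every iteration, are not covered.
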